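# The Precision Threshold for Loss-Sensitive Adversarial Learning with Manifold Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-sensitive adversarial learning trains a generator together with a pullback mapping, and its exact fixed points match the data when the loss function is unrestricted. A loss of polynomial size can instead be fooled by a pseudorandom generator. We ask how many bits of a sample and its latent vector such a loss must resolve before the pullback rules this out. For arbitrary $K$-Lipschitz generators and pullbacks, the answer is $K^{\Theta(1)}$. First, $O(K^6\log K)$ bits suffice, whatever the architecture, the dimensions and the data distribution: any two models that fool ten explicit losses are close in a truncated Wasserstein distance. Second, $K/\mathrm{polylog}\,K$ bits are necessary for losses that use the models as black boxes. If Lipschitz continuity is weakened by a squared logarithm, no precision suffices.

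**Keywords:** Regularized GAN, pullback mapping, Lipschitz regularization, quantitative differentiation, pseudorandomness.

## 1 Introduction

A Generative Adversarial Net (GAN) is trained until its discriminator cannot tell generated samples from real ones. This implies that the two distributions agree if the discriminator may be any Lipschitz function. The implication can fail for discriminators of polynomial size [2,3].

Edraki and Qi [1] proposed Loss-Sensitive Adversarial Learning (LSAL), which adds a pullback mapping from samples to latent vectors and separates losses by a margin measured in both spaces. Their aim was a Lipschitz-regularized model that learns the real distribution from polynomially many examples. Their consistency proof, however, builds a loss from Radon–Nikodym derivatives, which need not be efficiently computable, and it concerns exact fixed points only.

One would like to know whether the pullback helps a small loss function. A smooth, exactly invertible generator has a likelihood that the loss can compute. A learned pullback is only an approximate inverse, and a Lipschitz map may be rough at many scales. Its Jacobian can then be unrelated to the volumes that the generator covers.

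We show that the deciding quantity is the margin weight $\lambda$, which lets a loss resolve $\log_2\lambda$ bits of its input.

- **Theorem 1.** If $\log\lambda$ exceeds a polynomial in the Lipschitz constant $K$ and the inverse accuracy, all approximate fixed points generate nearly the same distribution. No assumption is made on the data. The threshold depends on neither the latent nor the ambient dimension.
- **Theorem 2.** If $\log\lambda$ is slightly sublinear in $K$, a model can miss most of the data and still fool a very large family of black-box losses.

The first proof turns an approximately inverse pair into an exact change of variables in three times the dimension. The second hides a loss of volume by passing it from each digit of a sample to the next.

## 2 Related work

Joint training of a generator and an encoder was introduced in [4,5], and loss margins in [6]. Error bounds for bidirectional GANs [7,8] require a number of samples exponential in the intrinsic dimension.

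Arora, Risteski and Zhang [9] showed that an encoder does not prevent mode collapse when the generator is larger than the discriminator. Chen, Li, Li and Meka [3] showed, assuming local pseudorandom generators, that constant-depth Lipschitz generators without encoders can fool all polynomial-size Lipschitz discriminators. In Theorem 2 the loss may run both the generator and the pullback, so it can check every reconstruction identity.

The closest positive result is due to Bai, Ma and Risteski [10]. They use likelihood ratios as discriminators, following [11], and pass to Wasserstein distance by a transportation inequality. We borrow this strategy. Their generators are exactly invertible or injective feed-forward networks with well-conditioned layers and smooth activations. Theorem 1 needs no architecture, injectivity or smoothness, and it allows the pullback to fail completely on a small constant fraction of the data.

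Several tools are adapted from elsewhere. Lemma 1 is a Gaussian form of quantitative differentiation [12,13]. The change of variables uses coupling layers on an augmented space [14,15]. Corollary 2 uses Kane's rotation argument [16]. The construction in Section 5 is inspired by the index of reversible cellular automata [17], and its analysis uses the multi-instance method [18].

## 3 The Formulation

### 3.1 Loss Functions and Margins

The latent space is $\mathbb R^d$ with the standard Gaussian prior $\gamma$. We normalize the Euclidean and Frobenius norms as $\|v\|=|v|/\sqrt d$ and $\|A\|=|A|_F/\sqrt d$. For $g\sim\gamma$ this gives $\mathbb E\|g\|^2=1$ and $\mathbb E\|Ag\|^2=\|A\|^2$. The letter $C$ denotes absolute constants.

The data distribution $P_X$ lives on a complete separable metric space $(\mathcal X,\Delta_x)$. A *model* consists of a generator $G:\mathbb R^d\to\mathcal X$ and a pullback $Q:\mathcal X\to\mathbb R^d$. We write $P_G$ for the law of $G(z)$, $z\sim\gamma$. Giving both margins of [1] the weight $\lambda\ge1$, we set
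$$\Delta_\lambda(x,z)=\lambda\,\Delta_x(x,G(z))+\lambda\,\|Q(x)-z\|.$$
A loss $L:\mathcal X\times\mathbb R^d\to[0,1]$ is *admissible* if
$$|L(x,z)-L(x',z')|\le\lambda\,\Delta_x(x,x')+\lambda\,\|z-z'\|.$$

### 3.2 Learning Objectives

For independent $x\sim P_X$ and $z\sim\gamma$, the loss is trained to minimize
$$\mathbb E\big[\Delta_\lambda(x,z)+L(x,Q(x))-L(G(z),z)\big]_+ .$$
For admissible $L$ the bracket is nonnegative, so every cost function allowed in [1] gives this same value. Let $\mathcal L$ be a class of admissible losses containing $0$. The amount by which it can lower the objective below $\mathbb E\Delta_\lambda$ is the *gap*
$$\Gamma(G,Q)=\sup_{L\in\mathcal L}\ \mathbb E L(G(z),z)-\mathbb E L(x,Q(x)).\tag{1}$$
Inequality (5) of [1] says that the gap vanishes at a fixed point of their game. We regard a model with a small gap as an approximate fixed point.

Distributions are compared by the truncated quadratic transport cost
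$$\mathcal W(P,P')=\inf\mathbb E\min\{1,\Delta_x(x,x')^2\},$$
where the infimum is over couplings. On $\mathbb R^d$ we use $\|\cdot\|$ in place of $\Delta_x$. The square root of $\mathcal W$ is a metric.

## 4 Theoretical Justification

Fix $K\ge1$ and $0<\delta\le1/2$, and put $\tau=\delta/K^2$. To a scale $h\in(0,1]$ we attach
$$\rho=\tau^2h,\qquad s=\tau^4h,\qquad \varepsilon=\delta\tau s.$$
Let $S,T:\mathbb R^d\to\mathbb R^d$ be $K$-Lipschitz and $K^2$-Lipschitz, respectively. They will translate between the latent vectors of two models.

### 4.1 Auxiliary Functions and their Properties

Write $D_t(y,g)=(S(y+tg)-S(y))/t$. We call $h$ a *flat scale* if some measurable matrix field $B_0$ satisfies
$$\mathbb E\|D_t(y,g)-B_0(y)g\|^2\le\delta^3\tau^2\qquad\text{for }t\in\{h,s\},\tag{2}$$
where $y,g\sim\gamma$ are independent.

**Lemma 1.** *There is a flat scale $h=\tau^{4j}$ with $1\le j\le\lceil40K^6\delta^{-5}\rceil$.*

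*Proof.* Let $S=\sum_kS_k$ be the Hermite expansion and $e_k=\mathbb E\|S_k\|^2$. Then $\sum_k ke_k=\mathbb E\|\nabla S\|^2\le K^2$. For $j\ge1$ put
$$t_j=\tau^{4j},\qquad a_j=\sqrt{1-t_j^2},\qquad B_j(y)=\mathbb E_g\nabla S(a_jy+t_jg).$$
By Gaussian integration by parts, $B_j(y)g$ is the orthogonal projection of $(S(a_jy+t_jg)-S(y))/t_j$ onto the linear functions of $g$. The mean square of the remainder is therefore
$$\alpha_j^2=t_j^{-2}\sum_{k\ge1}e_k\big[2(1-a_j^k)-kt_j^2a_j^{2k-2}\big].$$
The bracket is at most $2$. It is also at most $k^2t_j^4$: for $k=1$ it equals $(1-a_j)^2$, and for $k\ge2$ we apply Bernoulli's inequality twice. Summing two geometric series gives
$$\sum_j\alpha_j^2\le\sum_kke_k\sum_j\min\{kt_j^2,\,2/(kt_j^2)\}\le4K^2.$$

Next let $\eta_j^2=\mathbb E\|B_{j+1}-B_j\|^2=\sum_kke_k(a_{j+1}^{k-1}-a_j^{k-1})^2$. Since $a_j^{k-1}$ is monotone in $j$ and lies in $[0,1]$, we have $\sum_j\eta_j^2\le K^2$.

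Replacing $a_jy$ by $y$ changes the difference quotient by at most $Kt_j$ in $L^2$. With $h=t_j$ and $B_0=B_j$, both expectations in (2) are thus at most $(\alpha_j+\alpha_{j+1}+\eta_j+Kt_j)^2$. These numbers sum to at most $40K^2$. One of the first $\lceil40K^2/(\delta^3\tau^2)\rceil$ is at most $\delta^3\tau^2$. ∎

Fix a flat scale $h$. A *frame of radius $r$* is a list of orthogonal vectors $g_1,\dots,g_d$ with $\|g_i\|=r$. It satisfies
$$\frac1d\sum_i\|Ag_i\|^2=r^2\|A\|^2.\tag{3}$$
A random frame has a uniform orientation and an independent radius distributed as $\|g\|$. Each of its vectors has law $\gamma$.

Given a frame, define a finite-difference Jacobian $B(y)$ by $B(y)g_i=D_h(y,g_i)$. Since $\mathbb Er^2=1$ and $\mathbb Er^4\le3$, the Paley–Zygmund and Markov inequalities give $\Pr(1/2\le r\le4)\ge1/6$. By (2) and (3), we can fix a frame in this range with $\mathbb E\|B-B_0\|^2\le24\delta^3\tau^2$. The residual $R(y,g)=D_s(y,g)-B(y)g$ then satisfies
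$$\mathbb E\|R(y,g)\|^2\le36\delta^3\tau^2.\tag{4}$$

Define
$$b(y)=\frac1{2d}\log\det\big(B(y)B(y)^\top+\tau^2I\big).$$
Identity (3) gives $\|B(y)\|\le K$, so $|b|\le\log(1/\tau)$ by Jensen's inequality. Moreover,
$$\|B(y)-B(y')\|\le4\delta\tau\frac{\|y-y'\|}{\rho},\qquad |b(y)-b(y')|\le2\delta\frac{\|y-y'\|}{\rho}.\tag{5}$$
The first bound holds because (3) makes $B$ Lipschitz with constant $4K/h$. For the second, $\sigma\mapsto\frac12\log(\sigma^2+\tau^2)$ is $1/(2\tau)$-Lipschitz, and the vector of ordered singular values is 1-Lipschitz in the Frobenius norm (Mirsky's inequality).

Let $M=4/\tau$ and $\operatorname{clip}(u)=\max\{-1,\min\{u,2\}\}$, and put
$$F(y,z)=\tfrac12\min\{\|y\|,M\}^2-\tfrac12\min\{\|z\|,M\}^2+b(y).$$
Using a second frame $(g_i')$, we define four functions of $(y,z)$ with values in $[0,1]$:
$$f_1=\min\Big\{1,\frac{\|z-S(y)\|}{\varepsilon}\Big\},\qquad f_2=1-\min\Big\{1,\frac{\|y-T(z)\|}{\varepsilon}\Big\},$$
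$$f_3=\frac1d\sum_i\min\Big\{1,\frac{\|R(y,g_i')\|}{\delta\tau}\Big\}^2,\qquad f_4=\frac{1+\operatorname{clip}F(y,z)}3 .$$
Write $\operatorname{adv}(f)=\mathbb Ef(T(z),z)-\mathbb Ef(y,S(y))$ for $y,z\sim\gamma$.

For a random second frame, (4) shows that the mean of $\operatorname{adv}(f_3)$ is at least $\Pr(\|R(T(z),g)\|>\delta\tau)-36\delta$. Its radius exceeds $\delta^{-1/2}$ with probability at most $\delta$. We can therefore fix a second frame of radius at most $\delta^{-1/2}$ such that
$$\Pr\big(\|R(T(z),g)\|>\delta\tau\big)\le\operatorname{adv}(f_3)_++37\delta.\tag{6}$$

Each $f_i$ is Lipschitz with constant $12\tau^{-6}/h$ with respect to $\|y-y'\|+\|z-z'\|$. For $f_3$, identity (3) gives the bound $\frac{2}{\delta\tau}(2K/s+4K\delta^{-1/2}/h)$. The other cases follow from the definitions and (5).

Finally, we use Talagrand's inequality [19]: a law $P$ on $\mathbb R^n$ can be coupled with the standard Gaussian so that the mean squared Euclidean distance is at most twice their relative entropy.

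**Lemma 2.** *Let $P=e^{d\Phi}\gamma^{\otimes3}$ be a probability measure on $(\mathbb R^d)^3$, with $\Phi$ finite, and let $P_1$ be its first marginal. Then*
$$\mathbb E_{\gamma^{\otimes3}}\operatorname{clip}\Phi\le0\qquad\text{and}\qquad\mathcal W(P_1,\gamma)\le2\,\mathbb E_P\operatorname{clip}\Phi .$$

*Proof.* The first claim follows from $\operatorname{clip}(u)\le(e^{du}-1)/d$. For the second, let $E=\{\Phi\le2\}$ and $p=P(E)>0$. The relative entropy of $P(\cdot\mid E)$ is $d\,\mathbb E_P[\Phi\mid E]+\log(1/p)$. We apply Talagrand's inequality on $E$ and bound the cost by $1$ elsewhere. Since $p\log(1/p)\le1-p$,
$$\mathcal W(P_1,\gamma)\le2\,\mathbb E_P[\Phi1_E]+3(1-p)\le2\,\mathbb E_P\operatorname{clip}\Phi.\qquad∎$$

### 4.2 Main Result on Consistency

**Assumption 1.** *In the models $(G_1,Q_1)$ and $(G_2,Q_2)$, the maps $G_1,Q_1,Q_2$ are $K$-Lipschitz and $G_2$ is 1-Lipschitz.*

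The last condition only fixes the unit of length in $\mathcal X$.

**Theorem 1.** *Under Assumption 1, suppose that*
$$\log\lambda\ge CK^6\delta^{-5}\log(K/\delta).$$
*There are ten admissible losses, each computed from $O(d)$ evaluations of the four maps, distances, elementary arithmetic and at most one $d\times d$ log-determinant, with the following property. If $\mathcal L$ contains them, then for every data distribution $P_X$,*
$$\mathcal W(P_{G_1},P_{G_2})\le C\big(\delta+\Gamma(G_1,Q_1)+\Gamma(G_2,Q_2)\big).$$

The constant in the conclusion does not depend on $K$. This is what makes the theorem comparable with the lower bound in Section 5.

*Proof.* Put $T=Q_2\circ G_1$, $S=Q_1\circ G_2$ and $\zeta=\Gamma(G_1,Q_1)+\Gamma(G_2,Q_2)$. Take $h$ from Lemma 1.

**Step 1: The losses.** For $1\le i\le4$ define
$$L_i(x,z)=f_i(Q_2(x),z),\qquad L_i'(x,y)=1-f_i(y,Q_1(x)).$$
Also define
$$L_5(x,z)=\min\{1,\Delta_x(x,G_2Q_2x)\},\qquad L_5'(x,y)=1-\min\{1,\Delta_x(x,G_2y)\}.$$
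All ten are admissible once
$$\lambda\ge12K\tau^{-6}/h,\tag{7}$$
which our hypothesis ensures.

Apply (1) to $L_i$ for the first model and to $L_i'$ for the second, and add the two inequalities. The expectations over $P_X$ cancel, leaving
$$\operatorname{adv}(f_i)\le\zeta\quad(1\le i\le4),\qquad\mathbb E\min\{1,\Delta_x(G_1z,G_2Tz)\}\le\zeta.\tag{8}$$
Since $G_2$ is 1-Lipschitz, it now suffices to prove $\mathcal W(P_T,\gamma)\le C(\delta+\zeta)$, where $P_T$ is the law of $T(z)$.

**Step 2: An exact change of variables.** Obtain $\tilde B(v)$ from a measurable singular value decomposition of $B(v)$ by replacing each singular value $\sigma$ with $\sqrt{\sigma^2+\tau^2}$. Then $|\det\tilde B|=e^{db}$ and
$$|\tilde B-B|_{\rm op}\le\tau,\qquad|\tilde B^{-1}|_{\rm op}\le1/\tau,\qquad|\tilde B^{-1}B|_{\rm op}\le1.\tag{9}$$
Define $\Psi(y,g,w)=(\tilde z,\tilde g,\tilde w)$ by
$$u=y+sg,\quad v=y+\rho w,\quad\tilde z=S(u)-s\tilde B(v)g,\quad\tilde g=\frac{u-T\tilde z}s,\quad\tilde w=\frac{v-T\tilde z}\rho .$$
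This map factors as
$$(y,g,w)\mapsto(u,v,g)\mapsto(u,v,\tilde z)\mapsto(\tilde z,\tilde g,\tilde w).$$
Each arrow is invertible and affine in the blocks it changes, with the other blocks fixed. The absolute determinants are $\rho^d$, $s^de^{db(v)}$ and $(s\rho)^{-d}$.

Hence $\Psi$ is a bijection. By Fubini's theorem, $\Psi^{-1}$ carries $\gamma^{\otimes3}$ to $P=e^{d\Phi}\gamma^{\otimes3}$, where
$$\Phi=\tfrac12\big(\|y\|^2+\|g\|^2+\|w\|^2\big)-\tfrac12\big(\|\tilde z\|^2+\|\tilde g\|^2+\|\tilde w\|^2\big)+b(v).$$
The next two steps compare $\Phi$ with $F$ under each of these measures.

**Step 3: Comparison under $\gamma^{\otimes3}$.** Let $(y,g,w)\sim\gamma^{\otimes3}$, and consider the event
$$A=\{\|y\|^2\le1/\delta,\ \ \|y-TSy\|\le\varepsilon,\ \ \|R(y,g)\|\le\delta\tau\}.$$
By (4) and the bound on $\operatorname{adv}(f_2)$, we have $\Pr(A^c)\le37\delta+\zeta$. Put
$$H=1+\|g\|+\|w\|+\|(B(v)-B(y))g\|/(\delta\tau).$$
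Because $g$ is independent of $(y,v)$, (5) gives $\mathbb EH^2\le49$. This independence is the reason for the third block $w$.

By definition,
$$\tilde z-Sy=s\big[R(y,g)+(B(y)-B(v))g+(B(v)-\tilde B(v))g\big].$$
On $A$ we get $\|\tilde z-Sy\|\le s\tau H$, and so $\|y-T\tilde z\|\le\varepsilon+K^2s\tau H\le2\delta sH$. It follows that $\|\tilde g-g\|$ and $\|\tilde w-w\|$ are at most $2\delta H$. Also $|b(v)-b(y)|\le2\delta H$ by (5).

If $\|Sy\|\le M$, these bounds and $Ms\le\delta$ give $F(y,Sy)\le\Phi+C\delta H^2$. If $\|Sy\|>M$, then
$$F(y,Sy)\le\frac1{2\delta}-\frac8{\tau^2}+\log\frac1\tau\le-1.$$
In both cases $\operatorname{clip}F(y,Sy)\le\operatorname{clip}\Phi+C\delta H^2$ on $A$. The first claim of Lemma 2 yields
$$\mathbb E\operatorname{clip}F(y,Sy)\le C(\delta+\zeta).\tag{10}$$

**Step 4: Comparison under $P$.** Now let $(\tilde z,\tilde g,\tilde w)\sim\gamma^{\otimes3}$ and $(y,g,w)=\Psi^{-1}(\tilde z,\tilde g,\tilde w)$. With $y_0=T\tilde z$, we have $u=y_0+s\tilde g$ and $v=y_0+\rho\tilde w$. Consider
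$$A'=\{\|\tilde z\|^2\le1/\delta,\ \ \|\tilde z-Sy_0\|\le\varepsilon,\ \ \|R(y_0,\tilde g)\|\le\delta\tau\}.$$
By (6) and (8), $\Pr(A'^c)\le38\delta+2\zeta$. Define $H'$ like $H$, with $(y_0,\tilde g,\tilde w)$ in place of $(y,g,w)$. Again $\mathbb EH'^2\le49$.

We have
$$\tilde B(v)g=B(v)\tilde g+\Big[R(y_0,\tilde g)+(B(y_0)-B(v))\tilde g+\frac{Sy_0-\tilde z}s\Big].$$
On $A'$ the bracket has norm at most $2\delta\tau H'$. Then (9) gives $\|g\|\le\|\tilde g\|+2\delta H'$. Since $y-y_0=s(\tilde g-g)$, we also obtain
$$\|y-y_0\|\le3sH',\qquad\|w-\tilde w\|\le3\tau^2H',\qquad|b(v)-b(y_0)|\le2\delta H'.$$
If $\|y_0\|\le M$, it follows that $\Phi\le F(y_0,\tilde z)+C\delta H'^2$. If $\|y_0\|>M$, then $F(y_0,\tilde z)\ge2$ on $A'$. Therefore
$$\mathbb E_P\operatorname{clip}\Phi\le\mathbb E\operatorname{clip}F(T\tilde z,\tilde z)+C(\delta+\zeta).\tag{11}$$

**Step 5: Conclusion.** The bound $\operatorname{adv}(f_4)\le\zeta$ links (10) and (11), giving $\mathbb E_P\operatorname{clip}\Phi\le C(\delta+\zeta)$. Lemma 2 then gives $\mathcal W(P_1,\gamma)\le C(\delta+\zeta)$. The pair $(y,y_0)$ of Step 4 couples $P_1$ with $P_T$ at cost at most $\Pr(A'^c)+Cs^2$. The triangle inequality for $\sqrt{\mathcal W}$ completes the proof. ∎

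Because $P_X$ is arbitrary, the theorem applies directly to a training set. Let $\Gamma_n$ be the gap with $P_X$ replaced by the empirical law of $n$ independent samples.

**Corollary 1.** *Let $\lambda$ and $(G_2,Q_2)$ be as in Theorem 1. Suppose the margin of $(G_2,Q_2)$ satisfies $\mathbb E\min\{1,\Delta_\lambda\}\le\delta$ under some coupling of $P_X$ and $\gamma$. Let $\mathcal M$ be a class of $K$-Lipschitz models. Let $\mathcal L$ be finite and contain the losses that compare each member of $\mathcal M$ with $(G_2,Q_2)$. If $n\ge\delta^{-2}\log(|\mathcal L|/\alpha)$, then with probability at least $1-\alpha$ we have $\Gamma_n(G_2,Q_2)\le2\delta$ and*
$$\mathcal W(P_G,P_X)\le C\big(\delta+\Gamma_n(G,Q)\big)\qquad\text{for all }(G,Q)\in\mathcal M.$$

*Proof.* The coupling gives $\Gamma(G_2,Q_2)\le\delta$ and $\mathcal W(P_{G_2},P_X)\le\delta$. Hoeffding's inequality and a union bound give $\Gamma_n(G_2,Q_2)\le2\delta$. Now apply Theorem 1 to the empirical law. ∎

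If all the models are described by $m$ bits, we may put the losses for every pair in $\mathcal L$. Then $O((m+\log(1/\alpha))/\delta^2)$ samples suffice, however large $\lambda$ is.

The weight itself becomes polynomial for networks of bounded depth.

**Corollary 2.** *If $Q_1\circ G_2$ is a ReLU network with $\ell$ hidden layers of width at most $p$, then Theorem 1 holds for all $\lambda\ge72(2p+1)^\ell K^{23}\delta^{-11}$.*

*Proof.* Consider the ellipse $y\cos\theta+g\sin\theta$. On an arc where the earlier layers have a fixed activation pattern, each preactivation either vanishes identically or has at most two zeros. So the pattern changes at no more than $N=(2p+1)^\ell$ angles.

Take $B_0=\nabla S$. If the pattern does not change for $0\le\theta\le\arcsin t$, then almost surely $\|D_t-B_0g\|\le2Kt\|y\|$. Otherwise this norm is at most $2K\|g\|$.

Rotating the pair $(y,g)$ preserves both its law and $\|y\|^2+\|g\|^2$. The second case occurs for at most a fraction $Nt/4$ of the rotations. The expectation in (2) is thus at most $6K^2Nt$. Hence $h=\tau^5/(6N)$ is a flat scale, and (7) gives the claim. ∎

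## 5 Necessity of Large Margins

We now show that for general Lipschitz models the weight must be exponential in a power of $K$. Throughout this section, $0<\delta\le1/2$ and $d\ge C\log(1/\delta)$ with $C$ sufficiently large. Put $N=2^d$ and $q=N^{1/8}$.

### 5.1 An Auxiliary Tree and its Property

We build an infinite rooted tree whose root has $N^2$ children. Of these:

- $N-1$ are *heavy* and have $N^3$ children each;
- $N-1$ have $2N$ children each;
- the remaining $N^2-2N+2$ have $N$ children each.

There are then $N^4$ vertices at level 2. A vertex at level 2 or deeper has $N^4/n$ children if its parent has $n$. Every vertex thus has $N^4$ grandchildren, and each of its children accounts for at most a fraction $1/N$ of them.

Label level 1 by $\{0,\dots,3\}^d$, and label the grandchildren of every vertex by $\{0,\dots,15\}^d$, using independent uniform bijections. An infinite path from the root has labels $a=(a_1,a_2,\dots)$. It is determined by its odd labels alone, and also by its even labels alone. A *path query* supplies either subsequence and receives all of $a$.

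Consider an algorithm that receives the labels of a path, makes at most $q$ path queries, and outputs a number in $[0,1]$. Its *advantage* is its mean output when the even labels of the input are uniformly random, minus its mean output when the odd labels are.

**Lemma 3.** *For each such algorithm, the probability over the labeling that its advantage exceeds $\delta/2$ is less than $2^{-q}$.*

*Proof.* Condition on at most $n$ revealed paths, including their vertices and labels. The remaining labels are uniform subject to this information. Consider a query for an unrevealed path. Let $v$ be the deepest revealed vertex designated by a prefix of the supplied labels, or the root if there is none.

The *ideal answer* copies the known labels down to $v$ and draws the missing labels independently and uniformly. Its law depends only on the query and the label sequences already seen.

The true answer is within $2n/N$ of the ideal one in total variation. Indeed, the next designated vertex is uniform among the unrevealed grandchildren of $v$, so its parent $v'$ is already revealed with probability at most $n/N$. Otherwise, the label of $v'$ is uniform among all but at most $n$ of at least $N^2$ values. All deeper missing labels then come from untouched bijections. For a query with an unrevealed level-1 vertex, the same reasoning applies with $v'$ its level-2 vertex.

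Either kind of input is itself a query with random labels. Both kinds are therefore within $3n/N$ of a completely uniform label sequence.

Now play $m=\lceil q^2\rceil$ independent rounds on one labeling. In each round, a fair coin selects the kind of input, and we guess "even" with probability equal to the algorithm's output. Given the labeling, a round is won with probability $(1+\mathrm{Adv})/2$, where $\mathrm{Adv}$ is the advantage.

At most $n=m(q+1)$ paths are ever revealed. With ideal inputs and answers, the guess is independent of the coin. Given any history, a round is thus won with probability at most
$$\tfrac12+3n(q+1)/N\le\tfrac12+24/\sqrt N.$$
Comparing the two expressions for the probability of winning all rounds gives $\mathbb E(1+\mathrm{Adv})^m\le(1+48/\sqrt N)^m$. By Markov's inequality,
$$\Pr(\mathrm{Adv}>\delta/2)\le e^{-\delta q^2/4}<2^{-q}.\qquad∎$$

### 5.2 Main Result on Precision

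Let $P_X$ be uniform on $\mathcal X=[0,1]^d$, with the metric $\|\cdot\|$. Let $G_2$ apply the normal distribution function to each coordinate. Let $Q_2$ apply its inverse after clamping each coordinate to $[\beta,1-\beta]$, where $\beta=\delta/(40d)$.

Then $G_2$ is 1-Lipschitz, $Q_2$ is $2/\beta$-Lipschitz, and $P_{G_2}=P_X$. Also $Q_2G_2z=z$ except with probability $\delta/20$, so this reference model has gap at most $\delta$ for every loss class.

A *rule* computes a number in $[0,1]$ from $(x,z)$, using at most $q$ adaptive evaluations of $G$ and $Q$. Its other computations are unrestricted, and it may use $G_2$ and $Q_2$ freely. Given a family of rules and a model, let $\mathcal L$ consist of $0$ and the admissible losses that the rules compute.

**Theorem 2.** *For every family of at most $2^q$ rules, there is a model with*
$$\Gamma(G,Q)\le\delta\qquad\text{and}\qquad\mathcal W(P_G,P_X)\ge1/3200$$
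*in each of the following settings.*

*(a) $J\ge d$ is any integer, $\lambda\le2^J$, and $G,Q$ are $CJd^{5/2}\delta^{-2}$-Lipschitz.*

*(b) $\lambda$ is arbitrary, and $G,Q$ have modulus of continuity $O_{d,\delta}(t\log^2(1/t))$ as $t\to0$, uniformly in $\lambda$.*

*Proof.* **Step 1: The maps.** Associate with a path the two points
$$x(a)=\sum_{k\text{ odd}}4^{-k}a_k,\qquad t(a)=\sum_{k\text{ even}}4^{-k}a_k.$$
These expansions identify the level-$i$ vertices with the grid cubes of side $4^{-i}$. For $p\in\mathcal X$, let $a_k(p)$ be the label of the parent of the level-$(k+1)$ vertex whose cube contains $p$. Ties on cube boundaries are broken by any fixed digit convention.

In case (a), put $\beta_i=\delta/(80dJ)$ for $i\le J+1$ and $\beta_i=0$ afterwards. In case (b), put $\beta_i=\delta/(80di^2)$. Let $c_i=\beta_i4^{-i}$.

Let $\Omega$ be the set of points whose Euclidean distance from the grid hyperplanes of mesh $4^{-i}$ is at least $c_i$ for every $i\ge1$. Its complement has volume at most $2d\sum_i\beta_i\le\delta/20$. Using Euclidean distance to $\Omega$, define
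$$\omega_k(p)=\min\big\{1,\ \big(2-2\operatorname{dist}(p,\Omega)/c_{k+1}\big)_+\big\},$$
$$G_0(p)=\sum_{k\text{ odd}}4^{-k}\omega_k(p)a_k(p),\qquad Q_0(p)=\sum_{k\text{ even}}4^{-k}\omega_k(p)a_k(p).$$
In case (a) the sums stop at $k=J$. Both maps take values in $\mathcal X$. We set $G=G_0\circ G_2$ and $Q=Q_2\circ Q_0$.

The weight $\omega_k$ vanishes wherever $a_k$ jumps. So the $k$th term is Lipschitz with constant $120\sqrt d/\beta_{k+1}$. Its derivative vanishes almost everywhere outside $\{c_{k+1}/2<\operatorname{dist}(p,\Omega)<c_{k+1}\}$, and these sets are disjoint.

The sum over $k\le n$ is therefore $120\sqrt d/\beta_{n+1}$-Lipschitz, and the remaining terms have total norm at most $4^{1-n}$. Taking $n=J$ proves the regularity in (a). Taking $n$ of order $\log(1/t)$ proves it in (b).

**Step 2: The gap.** One path query simulates an evaluation of $G$ or $Q$. A rule $L$ thus gives an algorithm
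$$a\mapsto L\big(x(a),Q_2(t(a))\big).$$
By Lemma 3 and a union bound, we can fix a labeling for which all these algorithms have advantage at most $\delta/2$.

For $z\sim\gamma$, let $a$ be the path with $t(a)=G_2z$. Its even labels are uniform. Except with probability $\delta/10$, we have $t(a)\in\Omega$ and $z=Q_2(t(a))$. In case (a) this gives $\|Gz-x(a)\|\le4^{1-J}$.

For $x\sim P_X$, let $a$ be the path with $x(a)=x$. Its odd labels are uniform. Except with probability $\delta/20$, we have $x\in\Omega$. In case (a) this gives $\|Qx-Q_2(t(a))\|\le(2/\beta)4^{1-J}$.

In case (a), every admissible rule therefore contributes to (1) at most
$$\frac\delta2+\frac{3\delta}{20}+2^J\Big(1+\frac2\beta\Big)4^{1-J}\le\delta,$$
because $J\ge d\ge C\log(1/\delta)$. In case (b) both approximation errors are zero, so the bound holds for every rule, admissible or not.

**Step 3: The distance.** With probability at least $1-1/N-\delta/20$, the point $Gz$ lies in one of the $N-1$ cubes of side $1/4$ that belong to heavy vertices. For one such cube $U$ and uniform $x$, with Euclidean distance,
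$$\mathbb E\,e^{-64\pi\operatorname{dist}(x,U)^2}\le(1/4+1/8)^d.$$
By Markov's inequality, the points within normalized distance $1/40$ of some heavy cube have volume at most $(\frac34e^{\pi/25})^d\le0.86^d$. Every coupling of $P_G$ and $P_X$ thus moves at least half of the mass by $1/40$ or more. ∎

To compare the two theorems, note that the losses of Theorem 1 use $O(d)$ evaluations. They are indexed by the integer $j$ of Lemma 1 and by two bounded frames, on which they depend with Lipschitz constant polynomial in $d$ and $K/\delta$. Up to an error $\delta$, they come from a family of $\exp(\mathrm{poly}(d,K/\delta))$ rules.

Now fix a sufficiently small absolute $\delta$. In Theorem 2(a), take $d=\lceil\log^2K\rceil$ and $J$ of order $K/\log^5K$. Then $q$ exceeds every polynomial in $d$ and $K$. So for losses with polynomially many evaluations and parameter bits, the least precision that guarantees the conclusion of Theorem 1 in all dimensions satisfies
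$$\Omega\big(K/\log^5K\big)\ \le\ \log\lambda\ \le\ O\big(K^6\log K\big).$$

## 6 Conclusion

A Lipschitz pullback lets losses of polynomial size certify distributional consistency, provided the margins resolve $K^{\Theta(1)}$ bits. Polynomial margin weights suffice for shallow ReLU models, but not for general Lipschitz models tested as black boxes. For such tests, Lipschitz regularity cannot be replaced by any Hölder exponent below one.

The results assume a common Gaussian latent space and a Euclidean manifold margin. They concern approximate fixed points and do not show that training reaches them. Three questions remain open: the exact exponent of $K$; whether the lower bound extends to losses that read the network weights; and whether it persists when the gap is smaller than every power of $1/K$.
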